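# A Simple Algorithm with a Dimension-Free $O(1/T^2)$ Rate for Linear and Convex Quadratic Programs with Known Bounds on Slacks and Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm for linear programming (LP) and convex quadratic programming (CQP) is presented whose only expensive operation is the solution of Newton–KKT systems, the linear systems of primal-dual interior point methods. Suppose that componentwise bounds are known on the slacks and multipliers at some solution. With $T$ solves and $O(\log\log T)$ factorizations, the objective error and the weighted $\ell_1$ constraint violation are then $O(1/T^2)$, relative to the inner product of the two vectors of bounds. The constant is absolute, and no nondegeneracy, strict feasibility or strong convexity is needed. With $q$ factorizations the rate is $O(T^{-2+2^{1-q}})$. In high dimension, each of these exponents is optimal among deterministic methods that access the problem only through such systems, and no number of factorizations lets such a method improve on $1/T^2$.

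**Keywords:** Linear programming, quadratic programming, interior point methods, operator splitting, dimension-free complexity.

## 1 Introduction

In 1993, Tits and Zhou [1], building on an iteration of Herskovits [2], analyzed a very simple method for LP and CQP. Each iteration solves one linearization of the KKT equations, with a matrix determined by one positive weight per constraint. The weight is the ratio of a multiplier estimate to a slack. Under nondegeneracy assumptions the method converges globally, and its local rate is quadratic if a known constant bounds the optimal multipliers. Global convergence relies on a safeguard that resets the multiplier estimates to fixed values. No global rate is given.

The global rates known for methods built on these linear systems are mainly of two kinds. Path-following methods change the weights at every step. They need $O(\sqrt m\log(1/\epsilon))$ systems for $m$ constraints [3,4], and for LP the number $m$ can be replaced by the rank, up to logarithms [5]. Reweighted least squares methods for $\ell_1$ and $\ell_\infty$ regression have bounds that grow as $m^{1/3}$ at fixed accuracy [6]. All these bounds deteriorate as the problem grows.

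Splitting methods [7] keep the weights fixed. Their bounds do not involve the dimension, but the error after $T$ solves is only $O(1/T)$ [8]. Placing a barrier inside the splitting gives the same exponent [9]. Acceleration yields $O(1/T^2)$ for the *squared* residual [10], or under strong convexity [11]. Practical codes refactor occasionally with new weights [12], as a heuristic. Rates of about $T^{-3/2}$ are known, under other normalizations, for $\ell_\infty$ regression [13] and matrix games [14]. For general LP and CQP, we know of no rate better than $O(1/T)$ that is independent of both the dimensions and the matrices.

This paper determines the best such rate for deterministic methods based on these systems, when bounds on the optimal slacks and multipliers are given. The exponents are as follows.

| Factorizations | 1 | 2 | 3 | $q$ | about $\log_2\log_2T$, or more |
|---|---|---|---|---|---|
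| Error after $T$ solves | $T^{-1}$ | $T^{-3/2}$ | $T^{-7/4}$ | $T^{-2+2^{1-q}}$ | $T^{-2}$ |

If the given bounds are too small by a constant factor, the last rate loses only a power of $\log T$. The weights that achieve these rates are the *square roots* of the usual primal-dual weights. They have the form that the weights of [1] take after a reset.

Several ingredients are borrowed. The inner iteration is Peaceman–Rachford splitting [7], combined with a barrier as in [9]. Other powers of the affine scaling weights were studied by Saigal [15]. The sequence of exponents has a counterpart in batched bandit problems [16]. The lower bound uses a resisting oracle in the sense of [17]; see [18] for a related bound for matrix games. The new elements are the weight update and its analysis (Proposition 3.2), the recovery of near feasibility (Proposition 3.3), and the hard instances. Longer proofs are deferred to the appendix.

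## 2 Problem Definition and Algorithm Statement

We consider

$$(P)\qquad \text{minimize } f(x)=\tfrac12\langle x,Hx\rangle+\langle c,x\rangle\quad\text{s.t.}\quad Ax\le b,\ \ x\in X,$$

where $H$ is symmetric positive semidefinite, $A$ has rows $a_1,\dots,a_m$, and $X=\{x\in\mathbb R^n:Cx=d\}$. The equality constraints may be absent. Products, quotients, square roots and inequalities of vectors are componentwise, and $y_\pm=\max\{\pm y,0\}$. Two assumptions are in force.

**Assumption A1.** $(P)$ has a solution.

**Assumption A2.** The nullspaces of $H$, $A$ and $C$ intersect only at $0$.

Fix a solution $x^*$, with value $f^*$, slack $s^*=b-Ax^*$ and KKT multiplier $\lambda^*$. The algorithm is given positive vectors $u,v\in\mathbb R^m$, intended as bounds on $\lambda^*$ and $s^*$. Set

$$\Gamma=\langle u,v\rangle,\qquad K=\max_i\max\{1,\ \lambda_i^*/u_i,\ s_i^*/v_i\}.$$

Thus $K=1$ when the bounds are valid. The algorithm does not use $K$. The error of a point $x\in X$ is

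$$\operatorname{err}(x)=\Gamma^{-1}\max\{\,|f(x)-f^*|,\ \langle u,(Ax-b)_+\rangle\,\}.\tag{1}$$

Given weights $\omega>0$ and a vector $r\in\mathbb R^m$, the *Newton–KKT system* is the following linear system in $(x,\lambda,\psi)$:

$$Hx+c+A^T\lambda+C^T\psi=0,\qquad Cx=d,\qquad \lambda+\omega\,(b-Ax)=r.\tag{2}$$

Its matrix depends on $\omega$ but not on $r$. The system solved in [1], at a point with slack $\sigma$ and multiplier estimate $\mu$, is the case $\omega=\mu/\sigma$, $r=\mu$.

We use the scaled variables $z=\lambda/u$ and $w=(b-Ax)/v$, and the weighted mean

$$E[y]=\Gamma^{-1}\sum_i u_iv_iy_i .$$

Let $\mathcal L$ be the affine set of pairs $(z,w)$ arising from solutions of the first two equations in (2). The scaled solution satisfies

$$(z^*,w^*)\in\mathcal L,\qquad 0\le z^*,w^*\le K,\qquad z^*w^*=0.\tag{3}$$

**Algorithm A.**

*Parameters.* Positive integers $q$ and $N_1,\dots,N_q$.

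*Data.* $u>0$, $v>0$.

*Step 0. Initialization.* Set $\tau_0=1$, $D_1=(1,\dots,1)$ and $k=1$.

*Step 1. Factorization.* Set $\tau_k=\sqrt{\tau_{k-1}}/N_k$. Factor the matrix of (2) for $\omega=uD_k/v$.

*Step 2. Solves.* Set $y^0=0$. For $t=0,\dots,N_k-1$:

(i) set $h^t=\sqrt{(y^t)^2+4\tau_kD_k}$;

(ii) let $(x^t,\lambda^t)$ solve (2) with $r=uh^t$;

(iii) set $y^{t+1}=2\lambda^t/u-h^t$.

*Step 3. Updates.* Let $(x_k,\lambda_k)$ be the average of the $N_k$ pairs $(x^t,\lambda^t)$, and set

$$D_{k+1}=\frac1{N_k\sqrt{\tau_k}}\sum_{t=0}^{N_k-1}\frac{h^t+y^t}{2}.\tag{4}$$

If $k<q$, increase $k$ by one and return to Step 1.

*Step 4. Output.* With $\alpha_k=2^k/\tau_k$, return

$$(x,\lambda)=\sum_{k=1}^q\alpha_k(x_k,\lambda_k)\Big/\sum_{k=1}^q\alpha_k .$$

□

One pass through Steps 1–3 is called a *stage*. Since $h^t>|y^t|$, every $D_k$ is positive. The next lemma, proved in the appendix, then shows that the algorithm is well defined.

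**Lemma 2.1.** For $\omega>0$, system (2) is solvable and determines $(x,\lambda)$ uniquely. The point $x$ minimizes over $X$ the function

$$f(x)+\langle r,Ax\rangle+\tfrac12\sum_i\omega_i(a_ix-b_i)^2.$$

Moreover,

$$E[(z-z')(w-w')]\ge0\qquad\forall\,(z,w),(z',w')\in\mathcal L,\tag{5}$$

and $(z,w)\mapsto E[zw]$ is convex on $\mathcal L$. □

**Remark 1.** Within stage $k$, define

$$z^t=\frac{h^t+y^t}{2},\qquad w^t=\frac{h^t-y^t}{2D_k}.\tag{6}$$

These vectors are positive and $z^tw^t=\tau_k$. They are perfectly centered estimates of the multipliers and slacks, but they need not belong to $\mathcal L$. The barrier parameter takes only $q$ values, all fixed in advance.

**Remark 2.** Let $\bar z$ be the average of the $z^t$, so that $\sigma=\tau_k/\bar z$ is the harmonic mean of the $w^t$. A primal-dual method would use the weights $\bar z/\sigma$. Update (4) gives instead

$$D_{k+1}=\sqrt{\bar z/\sigma}=\sqrt{\tau_k}/\sigma .$$

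In scaled variables, this is the matrix of [1] with all multiplier estimates reset to the constant $\sqrt{\tau_k}$.

## 3 Convergence Analysis

### 3.1 Global Rate of Convergence

For stage $k$, let $\bar z_k,\bar w_k$ be the averages of the vectors (6) over $t=0,\dots,N_k-1$. Let $(Z_k,W_k)\in\mathcal L$ be the scaled pair associated with $(x_k,\lambda_k)$. Also set

$$e_k=\frac{y^{N_k}}{2N_k},\qquad y_k^*=z^*-D_kw^*,\qquad \|y\|_k^2=E[y^2/D_k].$$

The Cauchy–Schwarz inequality gives $\bar z_k\bar w_k\ge\tau_k$. With the convention $\bar z_0=\bar w_0=(1,\dots,1)$, it follows from (4) that

$$\bar z_{k}=\sqrt{\tau_{k}}\,D_{k+1},\qquad \bar w_{k}\ge\sqrt{\tau_{k}}/D_{k+1},\qquad k=0,\dots,q.\tag{7}$$

We begin with three facts about a single stage, which hold for any positive weights. They are proved in the appendix.

**Lemma 3.1.** For $k=1,\dots,q$:

(i) $Z_k=\bar z_k+e_k$ and $W_k=\bar w_k-e_k/D_k$;

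(ii) $E[Z_kW_k]\le\tau_k$;

(iii) $\|y^{N_k}-y_k^*\|_k^2+4N_kE[\bar z_kw^*+\bar w_kz^*]\le\|y_k^*\|_k^2+4N_k\tau_k$. □

By (iii), the accuracy of a stage is governed by $\|y_k^*\|_k^2/N_k$. The key point is that update (4) makes the solution short in the norm of the next stage, whether or not the iterates are close to it.

**Proposition 3.2.** For $k=1,\dots,q$,

$$E[D_kw^*+z^*/D_k]\le2K^k\sqrt{\tau_{k-1}}\tag{8}$$

and

$$\|e_k\|_k^2\le4K^{k+1}\sqrt{\tau_{k-1}}/N_k^2.\tag{9}$$

*Proof.* For $k=1$, (8) follows from (3). Suppose that (8) holds for some $k$, and put $\rho=K^{k+1}\sqrt{\tau_{k-1}}$. By (3),

$$\|y_k^*\|_k^2=E[(z^*)^2/D_k+D_k(w^*)^2]\le K\,E[z^*/D_k+D_kw^*]\le2\rho .$$

Since $N_k\tau_k=\sqrt{\tau_{k-1}}\le\rho$, the right-hand side in Lemma 3.1(iii) is at most $6\rho$. Both terms on the left are nonnegative. The first gives

$$\|y^{N_k}\|_k\le(\sqrt2+\sqrt6)\sqrt\rho\le4\sqrt\rho,$$

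which is (9). The second gives $E[\bar z_kw^*+\bar w_kz^*]\le\frac32K^{k+1}\tau_k$. Dividing by $\sqrt{\tau_k}$ and using (7), we obtain (8) for $k+1$. □

The residuals $e_k$ can make $Z_k$ and $W_k$ negative. Step 4 deals with this: the positive vectors of each stage absorb the residual of the next one, up to a term that is quadratic in that residual.

**Proposition 3.3.** The scaled pair $(Z,W)$ associated with the output belongs to $\mathcal L$ and satisfies

$$E[ZW]\le2\tau_q,\qquad E[Z_-]\le4K^{q+1}\tau_q,\qquad E[W_-]\le4K^{q+1}\tau_q .$$

*Proof.* Let $\Sigma=\sum_{k=1}^q\alpha_k\ge2^q/\tau_q$, and let $\alpha_0=1$. The set $\mathcal L$ is affine, so it contains $(Z,W)$. By convexity and Lemma 3.1(ii),

$$E[ZW]\le\Sigma^{-1}\sum_{k=1}^q2^k\le2\tau_q.$$

Next, Lemma 3.1(i) and (7) give, componentwise,

$$\Sigma Z\ge-1+\sum_{k=1}^q\big(\alpha_{k-1}\sqrt{\tau_{k-1}}\,D_k+\alpha_ke_k\big),$$

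$$\Sigma W\ge-1+\sum_{k=1}^q\big(\alpha_{k-1}\sqrt{\tau_{k-1}}-\alpha_ke_k\big)/D_k .$$

Apply to each summand the inequality $\xi+\eta\ge-\eta^2/(4\xi)$, valid for $\xi>0$. It follows that both $\Sigma Z_-$ and $\Sigma W_-$ are at most

$$1+\sum_{k=1}^q\frac{\alpha_k^2}{4\alpha_{k-1}\sqrt{\tau_{k-1}}}\,\frac{e_k^2}{D_k}.$$

By (9), the mean of the $k$th summand is at most

$$K^{k+1}\frac{\alpha_k^2}{\alpha_{k-1}N_k^2}=K^{k+1}\,2^{k+1}\frac{\tau_{k-1}}{\tau_k^2N_k^2}=(2K)^{k+1}.$$

The total is at most $2^{q+2}K^{q+1}$. Division by $\Sigma$ completes the proof. □

From now on let $\theta_q=2-2^{1-q}$.

**Theorem 3.4.** Let $T\ge2q$ and $N_k=\lceil2^{k-q-2}T\rceil$. Under Assumptions A1 and A2, Algorithm A uses $q$ factorizations and at most $T$ solves, and returns $x\in X$ with

$$\operatorname{err}(x)\le384\,K^{q+2}\,T^{-\theta_q}.$$

In particular, let $T\ge6$ and $q=1+\lceil\log_2\log_2T\rceil$. If $\lambda^*\le u$ and $s^*\le v$, then

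$$\operatorname{err}(x)\le768/T^2 .$$

For arbitrary $K$, the same choice gives $\operatorname{err}(x)\le768K^4(\log_2T)^{\log_2K}/T^2$.

*Proof.* The number of solves is at most $T/2+q\le T$. Unrolling the recursion in Step 1 gives

$$\tau_q=\prod_{j=0}^{q-1}N_{q-j}^{-2^{-j}}\le\prod_{j=0}^{q-1}\Big(\frac{2^{j+2}}{T}\Big)^{2^{-j}}\le64\,T^{-\theta_q},$$

because $\sum_{j\ge0}(j+2)2^{-j}=6$.

Let $s=b-Ax$. Both $(x,\lambda)$ and $(x^*,\lambda^*)$ satisfy the first two equations in (2), with suitable $\psi$. Convexity of $f$ therefore yields

$$f(x)-f^*\le\langle\nabla f(x),x-x^*\rangle=\langle\lambda,s-s^*\rangle\le\Gamma\big(E[ZW]+K\,E[Z_-]\big)$$

and

$$f(x)-f^*\ge\langle\nabla f(x^*),x-x^*\rangle=\langle\lambda^*,s\rangle\ge-\Gamma K\,E[W_-].$$

Also $\langle u,(Ax-b)_+\rangle=\Gamma E[W_-]$. Proposition 3.3 now gives $\operatorname{err}(x)\le6K^{q+2}\tau_q$, which proves the first claim. For the particular $q$ in the statement, $T^{2^{1-q}}\le2$ and $q+2\le4+\log_2\log_2T$. □

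In the following two examples the bounds $u,v$ come directly from the problem.

**Corollary.** With $T$ solves and $O(\log\log T)$ factorizations, the following can be computed.

(i) Given a matrix $G$ with $p$ rows and full column rank, a vector $g$, and a bound $R>0$ on the absolute residuals at some minimizer of $\|Gx-g\|_1$: a point at which $\|Gx-g\|_1/p$ is within $O(R/T^2)$ of its minimum.

(ii) Given a directed network with positive capacities of sum $U$: a flow that satisfies conservation, has value within $O(U/T^2)$ of the maximum, and violates the arc bounds by $O(U/T^2)$ in total.

*Proof.* (i) Minimize $\sum_it_i$ subject to $\pm(Gx-g)\le t$. The two multipliers of each row sum to one, so $u_i=1$ and $v_i=2R$ are valid, and $\Gamma=4pR$. The norm $\|Gx-g\|_1$ is at most the objective value plus the total violation.

(ii) Let $X$ express conservation and let $Ax\le b$ be the arc bounds. A minimum cut provides multipliers in $\{0,1\}$, and each slack is at most the capacity of its arc. Thus $\Gamma=2U$. □

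### 3.2 Optimality of the Rate

By a *Newton–KKT method* we mean a deterministic procedure that is given $n$, $m$, $u$ and $v$, and that learns about $(P)$ only by choosing $\omega>0$ and $r$ and receiving the solution $(x,\lambda)$ of (2). It may compute without restriction between solves, and it may return to earlier weights at no cost. It must output a point of $X$. Algorithm A is such a method.

**Theorem 3.5.** Let $T,q\ge1$, and consider a Newton–KKT method that makes at most $T$ solves with at most $q$ distinct weight vectors. There is a linear program with $O(qT^4)$ variables and constraints, satisfying A1, A2 and $K=1$, on which the output of the method satisfies

$$\operatorname{err}(x)\ge\frac1{15000}\max\Big\{T^{-2},\ \frac1q\,T^{-\theta_q}\Big\}.$$

*Proof.* See the appendix. □

**Corollary.** Among Newton–KKT methods for problems with $K=1$ and unrestricted dimension, the exponent $\theta_q$ is optimal for every fixed $q$, and the rate $T^{-2}$ cannot be improved. A method attaining $O(T^{-2})$ needs at least $(1-o(1))\log_2\log_2T$ factorizations.

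*Proof.* The first two claims follow from Theorems 3.4 and 3.5. For the last, the rate $O(T^{-2})$ forces $T^{2^{1-q}}=O(q)$. Take logarithms twice. □

## 4 Discussion

Given valid bounds on slacks and multipliers, accuracy $\epsilon$ in the sense of (1) costs $O(\epsilon^{-1/2})$ solves and $O(\log\log(1/\epsilon))$ factorizations. The number of factorizations is of the order that quadratic convergence gives locally, but here it holds globally and for degenerate problems. The number of solves is of smaller order than $\sqrt m$ when $\epsilon\gg1/m$.

Maximum flow with $m$ arcs of unit capacity gives a point of comparison. There (2) reduces to a Laplacian system, and $O(m^{1/3})$ solves bring the error in value and the total violation down to $O(m^{1/3})$. Mądry's algorithm [19] uses $\tilde O(m^{3/7})$ Laplacian systems. That of Kathuria, Liu and Sidford [20] takes $m^{1/3+o(1)}$ iterations, each involving a nonlinear flow subproblem. Almost-linear time is attainable by other means [21], and we claim no new running time for flows.

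The results have the following limits.

- The analysis assumes exact solves, and no fast local rate is claimed.
- The rate is informative only when $\Gamma$ is not much larger than the scale of interest. At very high accuracy, path-following needs fewer solves.
- The output satisfies the inequalities only approximately, in a weighted $\ell_1$ sense. The root mean square violation cannot be made to decay faster than $1/T$ by any Newton–KKT method (Remark 3 in the appendix).
- Theorem 3.5 does not cover randomized methods, or methods that read the matrices directly.

## 5 Appendix: Proof of Some Results

**Proof of Lemma 2.1.** Eliminating $\lambda=r+\omega(Ax-b)$ turns (2) into the optimality conditions of the stated minimization problem. The set $X$ is nonempty by A1, and the Hessian $H+A^T\operatorname{diag}(\omega)A$ is positive definite on the nullspace of $C$ by A2. This gives existence and uniqueness.

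Now take two solutions of the first two equations in (2), with differences $\Delta x$ and $\Delta\lambda$. Since $C\Delta x=0$,

$$\langle\Delta\lambda,-A\Delta x\rangle=\langle\Delta x,H\Delta x\rangle\ge0,$$

which is (5). Along any line in $\mathcal L$, the function $E[zw]$ is quadratic, and its leading coefficient is nonnegative by (5). □

**Proof of Lemma 3.1.** We omit the index $k$. Let $(\hat z^t,\hat w^t)\in\mathcal L$ be the scaled pair associated with $(x^t,\lambda^t)$. By Step 2 and (6),

$$\hat z^t+D\hat w^t=h^t=z^t+Dw^t,\qquad \hat z^t-D\hat w^t=y^{t+1},\qquad z^t-Dw^t=y^t .$$

Hence $\hat z^t-z^t=\frac12(y^{t+1}-y^t)=-D(\hat w^t-w^t)$. Averaging over $t$ and using $y^0=0$ proves (i).

For any vectors $z,w$ we have

$$\|z+Dw\|^2-\|z-Dw\|^2=4E[zw].\tag{10}$$

Therefore

$$4E[\hat z^t\hat w^t]=\|h^t\|^2-\|y^{t+1}\|^2=4\tau+\|y^t\|^2-\|y^{t+1}\|^2 .$$

Averaging and using the convexity in Lemma 2.1 proves (ii).

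Finally let $h^*=z^*+Dw^*$. Apply (10) to $(\hat z^t-z^*,\hat w^t-w^*)$ and use (5). Then apply (10) to $(z^t-z^*,w^t-w^*)$. Since $z^tw^t=\tau$ and $z^*w^*=0$, the result is

$$\|y^{t+1}-y^*\|^2\le\|h^t-h^*\|^2=\|y^t-y^*\|^2+4\tau-4E[z^tw^*+w^tz^*].$$

Summing over $t$ proves (iii). □

**Proof of Theorem 3.5.** We use the feasibility problems

$$\text{minimize }0\quad\text{s.t.}\quad-1\le x_j\le1\ \ (j=1,\dots,n),\quad x\in X,\tag{11}$$

where $X$ meets the cube. We take $\lambda^*=0$, $u_i=1$ and $v_i=2$. Then A1 and A2 hold, $K=1$, and

$$\operatorname{err}(x)=\frac1{4n}\sum_j(|x_j|-1)_+ .$$

By Lemma 2.1, a solve amounts to a *query* $(\delta,g)$ with $\delta>0$, whose *answer* is the minimizer over $X$ of $\sum_j\delta_j(x_j-g_j)^2$. Here $\delta$ depends only on $\omega$, every $g$ can be obtained by a choice of $r$, and $\lambda$ is determined by the answer. Two lemmas are needed.

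**Lemma A.1.** Given an index set $J$ and at most $p$ vectors, there is a vector supported on $J$ and orthogonal to all of them, whose entries lie in $[-1,1]$ and at least $|J|-p$ of whose entries are $\pm1$.

*Proof.* The vectors in $[-1,1]^J$ that satisfy the orthogonality conditions form a nonempty polytope. Take a vertex. □

In the next lemma each query carries a *label* in $\{1,\dots,Q\}$. Labels first appear in the order $1,2,\dots$, and queries with the same label have the same $\delta$.

**Lemma A.2.** Consider a deterministic procedure making $S$ labeled queries. Let $\ell=S$, or let $\ell=1$ if the labels are always distinct. Let $B,\beta_1,\dots,\beta_Q\ge2(S+2)$ and $V_0,\dots,V_Q>0$ be integers such that

$$V_{k-1}=V_k+2\ell\beta_k,\qquad16V_k^2\le\beta_kB,\qquad k=1,\dots,Q.\tag{12}$$

Let $n=Q\ell B+V_0-V_Q$. Then there are an affine set $X\subset\mathbb R^n$ meeting the cube, and a set $J$ of at most $V_0-V_Q$ indices, such that every answer $x$ satisfies

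$$\sum_{j\in J}(|x_j|-1)_+\ge V_Q/3.$$

*Proof.* We build $X$ by adding one equation per query. At the same time we build a point $x^*$ of the cube and a vector $\Phi$, both initially zero. If $k$ labels have appeared, the following will hold:

(a) $x^*$ and all past answers satisfy all equations chosen so far;

(b) $\langle\Phi,x\rangle=V_0$ for every past answer $x$;

(c) $\langle\Phi,x^*\rangle=\|\Phi\|_1=V_0-V_k$ and $\|\Phi\|_\infty\le3$.

*When label $k$ first appears.* Among the unused coordinates, reserve the $\ell B$ with the largest weights $\delta_j$. Call them the *pool* of label $k$. Then take any set $J_k$ of $2\ell\beta_k$ further unused coordinates. The value of $n$ ensures that enough coordinates are available.

Apply Lemma A.1 on $J_k$ to the past answers. The resulting vector has at least $\ell\beta_k$ entries $\pm1$. Multiply it by $\gamma\in[1,2]$ to obtain a vector $\varphi$ with $\|\varphi\|_1=2\ell\beta_k$. Add $\varphi$ to $\Phi$, and set $x^*=\operatorname{sign}\varphi$ on $J_k$. Properties (a)–(c) now hold with the new $k$. Set aside $\ell$ disjoint *blocks* in $J_k$, each of size $\beta_k$, on which $|\varphi_j|=\gamma$.

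*Answering a query $(\delta,g)$.* Let $k$ be the largest label seen so far, and let $\varphi$ be its vector. Take a block $J'\subset J_k$ not taken before. Also take a set $P$ of $B$ coordinates, not taken before, from the pool of the query's own label. The choice of $\ell$ makes both possible. That pool was reserved before $J_k$ was chosen, so there is a number $\bar\delta>0$ with $\delta_j\le\bar\delta$ on $J'$ and $\delta_j\ge\bar\delta$ on $P$.

Use Lemma A.1 to choose:

- a vector $\eta$ on $J'$, orthogonal to the past answers and to $g$, $\varphi$ and $\varphi/\delta$, with at least $\beta_k/2$ entries $\pm1$;
- a vector $\sigma$ on $P$, orthogonal to the past answers and to $g$, with at least $B/2$ entries $\pm1$.

Let $\zeta=\kappa\sigma$, where $\kappa>0$ is defined by

$$\sum_j\zeta_j^2/\delta_j=\tfrac14\sum_j\eta_j^2/\delta_j .\tag{13}$$

The left side is at most $\kappa^2\|\sigma\|_1/\bar\delta$, and the right side is at least $\beta_k/(8\bar\delta)$. By (12),

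$$\|\zeta\|_1^2=\kappa^2\|\sigma\|_1^2\ge\beta_k\|\sigma\|_1/8\ge\beta_kB/16\ge V_k^2 .$$

We may therefore set $x^*=V_k\operatorname{sign}\zeta/\|\zeta\|_1$ on $P$ without leaving the cube. Neither $\Phi$ nor any earlier equation involves $P$. Now add the equation

$$\langle\Phi+\tfrac12\eta+\zeta,\ x\rangle=V_0 .\tag{14}$$

Past answers satisfy it by (b) and orthogonality. On $J'$ we have $x^*=\varphi/\gamma$, so $\langle\eta,x^*\rangle=0$. By (c), $x^*$ then satisfies (14) too.

Answer the query with the minimizer $x$ subject to the equations chosen so far, and let $\nu$ be the multiplier of (14). The earlier equations have coefficient vectors that vanish on $P$, and that equal $0$ or $\varphi$ on $J'$. Also $\Phi=\varphi$ on $J'$. Hence, for some scalar $\nu'$,

$$x=g+(\nu'\varphi+\tfrac12\nu\eta)/\delta\ \text{ on }J',\qquad x=g+\nu\zeta/\delta\ \text{ on }P .$$

The orthogonality conditions and (13) give

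$$\langle\tfrac12\eta,x\rangle=\tfrac14\nu\sum_j\eta_j^2/\delta_j=\langle\zeta,x\rangle .$$

Together with (14), this shows that $\langle\Phi+\eta,x\rangle=V_0$.

Replace $\Phi$ by $\Phi+\eta$. Then (a) and (b) hold, now including the new answer. On $J'$ we have $|\eta_j|\le1\le|\varphi_j|\le2$, so no entry of $\Phi$ reverses sign or exceeds $3$ in magnitude. Since $\langle\eta,x^*\rangle=0$, property (c) is preserved.

*Conclusion.* Let $X$ be defined by all $S$ equations. By (a), it contains $x^*$ and every answer. Each answer was a minimizer over a set containing $X$, so it is also the correct answer for $X$. Let $J$ be the support of the final $\Phi$. By (b) and (c), every answer satisfies

$$V_0=\langle\Phi,x\rangle\le\|\Phi\|_1+3\sum_{j\in J}(|x_j|-1)_+\le V_0-V_Q+3\sum_{j\in J}(|x_j|-1)_+ .$$

□

*Proof of Theorem 3.5, concluded.* We may assume that the method makes exactly $T$ solves. Append one more query, with the last weights used and with $g$ equal to the output. The output lies in $X$, so it is the answer to this query. Put $S=T+1$ and $\beta=2(S+2)$. Whenever Lemma A.2 applies, it gives $\operatorname{err}(x)\ge V_Q/(12n)$.

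First give each query its own label, and take

$$Q=S,\qquad\ell=1,\qquad\beta_k=\beta,\qquad V_Q=S\beta,\qquad B=144S^2\beta .$$

The recursion in (12) gives $V_k\le3S\beta$, so the inequality in (12) holds. Also $n\le146S^3\beta$. Thus

$$\operatorname{err}(x)\ge\frac1{1752\,S^2}.\tag{15}$$

Next let $R=S^{2^{1-q}}$. If $R<2$, then (15) already gives $\operatorname{err}(x)\ge S^{-\theta_q}/3504$. If $R\ge2$, label the queries by their weight vectors and define integers

$$p_q=\lfloor R\rfloor-1\ge R/3,\qquad p_{k-1}=p_k+p_k^2 .$$

Since $p_{k-1}+1\le(p_k+1)^2$, we have $p_0\le R^{2^q}=S^2$. Take

$$Q=q,\qquad\ell=S,\qquad\beta_k=\beta p_k^2,\qquad V_k=2S\beta p_k,\qquad B=64S^2\beta .$$

Then (12) holds and $n\le66qS^3\beta$. Thus

$$\operatorname{err}(x)\ge\frac{p_q}{396\,qS^2}\ge\frac{S^{-\theta_q}}{1188\,q}.$$

Choose whichever instance gives the larger bound. The theorem follows because $S\le2T$ and $\theta_q\le2$. □

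**Remark 3.** In the instance leading to (15), a total violation of at least $S\beta/3$ is carried by at most $2S\beta$ of the $n\le146S^3\beta$ coordinates. By the Cauchy–Schwarz inequality, the root mean square violation is at least a constant multiple of $1/T$.
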